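\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\X}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\D}{\mathsf D}

\title{Sharp Terminal Error Bounds for\\ Stochastic Flow Maps on Count Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count Flow Maps generate count vectors in one or a few steps, using transition
kernels trained by rate matching and self-distillation. Their existing error
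bound depends on a worst-case inconsistency over the unbounded count space.
Training does not measure this quantity, and it can be infinite even when the
rates are exact. We bound the error by the population training losses instead.
Let $\cE$ be the excess rate-matching loss, and let $\cC_j$ be the total
Kullback--Leibler consistency residual at time scale $j$, averaged over training
states. Apart from endpoint truncation, which may be zero, the total variation
error is at most $\Sigma+2\Sigma^2$, where
$\Sigma\le\sqrt{\cE/2}+\sum_j\sqrt{\cC_j/2}$. No assumption is uniform in the
state, and no constant depends on the dimension, the counts, or the number of
steps. The bound is attained to first order for every allocation of loss among
finitely many scales, and a quadratic term is necessary. A second form contains
the earlier bound with the same constants. As an application, we determine
exactly which weightings of the time scales make the training loss control the
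generation error.
\end{abstract}

\section{Introduction}

Sequencing experiments and neural recordings produce large vectors of counts
with no natural upper limit. Count-FM \citep{countfm} models such data by a
birth--death process with learned rates, but simulating that process takes many
network evaluations. Count Flow Map \citep{wei} learns its finite-time
transitions as well. Following the self-distillation approach to deterministic
flow maps \citep{boffi}, it fits each long transition to a composition of
shorter ones. Only the infinitesimal rates are fitted to targets computed from
data, so an error guarantee has to pass through every intermediate time scale.

\citet{wei} bounds the terminal total variation (TV) error by a truncation
term, a rate-estimation term, and a map term. The map term requires two
estimates that hold uniformly over all count vectors. Training, in contrast,
measures a Kullback--Leibler (KL) residual on states drawn from a prescribed
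bridge. The obstacle to using that residual is distribution shift. The KL chain
rule compares the samplers at two adjacent scales under the law of the finer
sampler, which is not the training law, and the mismatch recurs at every scale.

Related guarantees do not resolve this issue. For discrete diffusion,
\citet[Theorem~2]{di4c} bound the error of a distilled student by a sum
containing one square root of a KL loss per teacher step. Those losses are
averaged under the rollout of a fixed teacher. The Wasserstein bounds of
\citet{boffi} concern deterministic maps under Lipschitz assumptions.
\citet{kcmaps} use a KL consistency objective for diffusions and show that exact
consistency identifies the transition kernel. Among general tools, the Hellinger
chain rule \citep{jayram,foster} loses a constant factor, which would compound
over scales. The triangle inequality for the square root of KL in
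\citet[Lemma~6]{wainwright} needs a bounded density ratio.

We show that the distribution shift costs only a second-order term, however many
scales are involved. The paper makes three contributions:
\begin{itemize}
\item We bound the terminal error by residuals averaged under the training
distribution (Theorem~\ref{thm:main}). This removes both uniform assumptions of
\citet{wei} and recovers that paper's bound as a special case.
\item We show that the bound is exact to first order within the
Poisson--Binomial model class, simultaneously in all of its terms, and that its
remainder has the right order (Theorem~\ref{thm:sharp}).
\item We prove that a loss with weight $\omega_j$ on scale $j$ controls the
terminal error if and only if $\sum_j1/\omega_j<\infty$
(Proposition~\ref{prop:weights}).
\end{itemize}

\section{Method}
\label{sec:method}

We first recall the model and objective of \citet{wei}, and then state the new
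bounds. All proofs are in Appendix~\ref{app:theory}.

\subsection{Count bridge}

Let $\X=\mathbb N_0^d$, and write $y\sim x$ if $x,y\in\X$ and $\|x-y\|_1=1$.
Draw $(X_0,X_1)$ from any coupling of a source $p_0$ and a target $p_1$. Put
\[
N=\|X_1-X_0\|_1,\qquad M=\E N,
\]
and assume $M<\infty$ throughout. Give each of the $N$ unit changes leading from
$X_0$ to $X_1$ an independent uniform time in $[0,1]$, and let $X_t$ be the state
after the changes made by time $t$. This realizes the signed-binomial bridge of
\citet{countfm}. Its law at time $t$ is $p_t$, and its marginal rates are
\[
Q_t^\star(x,x\pm e_i)=\frac{\E[(\pm(X_{1,i}-x_i))_+\mid X_t=x]}{1-t}.
\]
Generation ends at $\tau=1-\varepsilon\in(0,1]$. We allow $\varepsilon=0$.

\subsection{Transition kernel}

A model consists of Markov kernels $K_{s,t}$ on $\X$ for $0\le s<t\le\tau$,
together with rates $Q_t(x,y)\ge0$ for $y\sim x$. We set
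$Q_t(x,x)=-\sum_{y\sim x}Q_t(x,y)$, and all other entries are zero. Our only
assumption on the model is that the kernels have these rates on the diagonal.

\medskip\noindent
\textbf{Condition (A).} \emph{For each fixed $x$, the rates $Q_t(x,y)$ are
continuous in $t\in[0,\tau]$, and}
\[
\sup_{0\le s\le\tau-h}
\bigl\|K_{s,s+h}(\cdot\mid x)-\delta_x-hQ_s(x,\cdot)\bigr\|_1=o(h)
\qquad(h\downarrow0).
\]

No uniformity in $x$ is required, and the process with rates $Q_t$ may explode.
In the parameterization of \citet{wei}, the birth and death rates are
$\lambda_i(x,t)$ and $x_i\beta_i(x,t)$. Over an interval of length $\Delta=t-s$,
coordinate $i$ independently gains $\operatorname{Poisson}(a_i)$ counts and
loses $\operatorname{Binomial}(x_i,q_i)$ counts, where
\begin{equation}
a_i=\Delta\lambda_i(x,s)e^{\Delta c_i^+(x,s,t)},\qquad
q_i=1-\exp\bigl\{-\Delta\beta_i(x,s)e^{\Delta c_i^-(x,s,t)}\bigr\}.
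\label{eq:param}
\end{equation}
The kernel is a finite mixture of such transitions with different corrections
$c^\pm$. Suppose that, for each $x$, the rates are continuous in time and the
corrections are bounded in $(s,t)$. Then $a_i=\Delta\lambda_i+O(\Delta^2)$ and
$q_i=\Delta\beta_i+O(\Delta^2)$ uniformly in $s$, and multiple events have
probability $O(\Delta^2)$. Thus (A) holds whenever the networks are continuous
functions of their inputs.

\subsection{Training residuals}

\paragraph{Diagonal rate matching.}
Let $\phi(a,b)=a\log(a/b)-a+b$, with the usual conventions at zero. The rate
error is
\begin{equation}
\cE=\int_0^\tau\sum_xp_t(x)\sum_{y\sim x}
\phi\bigl(Q_t^\star(x,y),Q_t(x,y)\bigr)\,dt.
\label{eq:rate}
\end{equation}
In the notation of \citet{wei}, this is the excess loss
$\tau[\mathcal L_{\rm diag}(\theta)-\mathcal L_{\rm diag}^\star]$.

\paragraph{Off-diagonal consistency.}
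For an inference partition $\Pi=\{0=t_0<\dots<t_L=\tau\}$, the generated law is
$p_0K^\Pi$, where $K^\Pi=K_{t_0,t_1}\cdots K_{t_{L-1},t_L}$. Fix finite
partitions $\Pi=\Pi_0\subseteq\Pi_1\subseteq\cdots$ whose mesh tends to zero.
For a cell $I=[s,t]$ of $\Pi_j$, write $K_I=K_{s,t}$. Let $R_{j,I}$ be the
ordered composition of the model kernels over the cells of $\Pi_{j+1}$ inside
$I$. This is the self-distillation target for $K_I$. Repeated bisection, which
we call \emph{dyadic refinement}, gives the midpoint target. Repeated division
into eight parts gives the target used in the experiments of \citet{wei}.

Summing over the cells $I=[s,t]$ of $\Pi_j$, define
\begin{equation}
\begin{aligned}
\cC_j&=\sum_I\E_{x\sim p_s}\KL\bigl(R_{j,I}(\cdot\mid x)\,\|\,K_I(\cdot\mid x)\bigr),\\
\cT_j&=\sum_I\E_{x\sim p_s}\TV\bigl(R_{j,I}(\cdot\mid x),K_I(\cdot\mid x)\bigr),\\
\cS_j&=\sum_I\sup_x\TV\bigl(R_{j,I}(\cdot\mid x),K_I(\cdot\mid x)\bigr).
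\end{aligned}
\label{eq:residuals}
\end{equation}
Each summand of $\cC_j$ is the cross-entropy consistency loss of \citet{wei}
minus the entropy of its target. Both the direction of the divergence and the
law of $x$ are those used in training.

\subsection{Terminal error bound}

For a uniform partition and $\varepsilon>0$, the bound of \citet{wei} is
\begin{equation}
\TV(p_1,p_0K^\Pi)\le\varepsilon M+\sqrt{\cE/2}+\frac{2\eta_{\rm comp}\tau^2}{L}.
\label{eq:old}
\end{equation}
Here, with $v=(s+t)/2$,
\begin{equation}
\eta_{\rm comp}=\sup_{s<t}\ \sup_x\
\frac{\TV\bigl(K_{s,t}(\cdot\mid x),(K_{s,v}K_{v,t})(\cdot\mid x)\bigr)}{(t-s)^2}
\label{eq:eta}
\end{equation}
is assumed finite. That result also assumes that $Q_t$ is nonexplosive, and that
$K_{s,s+h}(\cdot\mid x)$ is within $Ch^2$ in TV of the exact transition of $Q_t$,
with one constant $C$ for all $x$ and $s$. Our main result needs none of these
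assumptions.

\begin{theorem}[Terminal error from training residuals]
\label{thm:main}
Assume (A), and let
\[
\Sigma=\sqrt{\cE/2}+\sum_{j\ge0}\min\Bigl\{\cT_j,\sqrt{\cC_j/2}\Bigr\}.
\]
Then
\begin{equation}
\TV(p_1,p_0K^\Pi)\le\varepsilon M+\Sigma+2\Sigma^2.
\label{eq:main}
\end{equation}
If $\cE<\infty$, we also have
\begin{equation}
\TV(p_1,p_0K^\Pi)\le\varepsilon M+\sqrt{\cE/2}
+\sum_{j\ge0}\min\bigl\{\cS_j,\ e^{\sqrt{8\cE}}\,\cT_j\bigr\}.
\label{eq:main2}
\end{equation}
\end{theorem}

For the dyadic refinement of a uniform partition,
$\cS_j\le\eta_{\rm comp}\tau^22^{-j}/L$. Hence \eqref{eq:main2} implies
\eqref{eq:old} with the same constants. It also shows that the supremum over $x$
in \eqref{eq:eta} can be replaced by an average under $p_s$, at the price of a
factor that tends to one as $\cE\to0$.

The main gain is \eqref{eq:main}, in which all cells at one scale share a single
square root. Applying Pinsker's inequality cell by cell would lose a factor of
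up to $\sqrt{L2^j}$ at dyadic level $j$. The next result shows that
\eqref{eq:main} loses nothing to first order.

\begin{theorem}[Sharpness]
\label{thm:sharp}
Let $d=1$, $p_0=\delta_1$ and $p_1=\operatorname{Unif}\{0,1\}$, so that $M=1/2$.
Use the dyadic refinement of a uniform partition.
\begin{enumerate}
\item[(a)] Fix $L,n\ge1$ and nonnegative numbers
$\varepsilon,b_\star,b_0,\dots,b_{n-1}$ with
$B=\varepsilon M+b_\star+\sum_jb_j<1/2$. There is a one-component model
\eqref{eq:param}, with continuous rates and corrections, such that
\[
\sqrt{\cE/2}\le b_\star,\qquad
\sqrt{\cC_j/2}\le b_j\quad(j<n),\qquad
\cC_j=0\quad(j\ge n),
\]
and $\TV(p_1,p_0K^\Pi)\ge B\sqrt{1-4B^2}$.
\item[(b)] For $\varepsilon=0$ and $L=1$, there are models of the same form with
arbitrarily small $\Sigma>0$ and $\TV(p_1,p_0K^\Pi)\ge\Sigma+\Sigma^2/20$.
\end{enumerate}
\end{theorem}

For any prescribed budgets as in (a), the worst possible terminal error
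therefore lies between $B\sqrt{1-4B^2}$ and $B+2B^2$. This holds for every
number of steps and every number of scales.

\paragraph{Proof idea.}
We compare a sampler with a reference chain whose marginals are $p_t$. Consider
all \emph{hybrid} path laws that follow the reference up to some time and the
sampler afterwards. We track the mass common to these laws. This mass can only
increase when time steps are merged. It is also dominated, up to every time, by
the reference law, so the cost of replacing the sampler's kernels can be charged
to the training distribution. To obtain the sharp constant, we relax the
intermediate hybrids by a factor $\Lambda\ge1$ that grows slightly at each scale.

Several ingredients have precedents. Hybrids underlie the usual telescoping
bound for Markov chains. The common mass of several laws is Doeblin's
coefficient, studied as a multi-way extension of TV by \citet{makur}.
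\citet{aghapour} use killed chains dominated by the data marginals in diffusion
sampling. \citet{beiglbock} prove causal Pinsker inequalities through a maximal
inequality for the likelihood ratio. The new step is the replacement inequality
in Lemma~\ref{lem:replace}. It has coefficient one on the error already
incurred, and so can be iterated over arbitrarily many scales.

\section{Applications}

\subsection{Weighting the consistency loss}

For weights $\omega_j>0$, define
\[
\mathcal L_\omega=\cE+\sum_{j\ge0}\omega_j\cC_j,\qquad
A=1+\sum_{j\ge0}\omega_j^{-1}.
\]

\begin{proposition}[Weights that control generation]
\label{prop:weights}
Use the dyadic refinement of a uniform partition, and consider models satisfying
(A).
\begin{enumerate}
\item[(a)] If $A<\infty$, then
\[
\TV(p_1,p_0K^\Pi)\le\varepsilon M+\sqrt{A\mathcal L_\omega/2}+A\mathcal L_\omega.
\]
The coefficient $\sqrt{A/2}$ of $\sqrt{\mathcal L_\omega}$ cannot be reduced.
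\item[(b)] If $A=\infty$, there is a sequence of models with $\varepsilon=0$ and
$\mathcal L_\omega\to0$ whose terminal errors exceed $1/5$.
\item[(c)] There is a sequence of models with $\varepsilon=\cE=0$ and terminal
errors exceeding $1/5$ for which, with $v=(s+t)/2$,
\[
\sup_{s<t}\E_{x\sim p_s}
\KL\bigl((K_{s,v}K_{v,t})(\cdot\mid x)\,\|\,K_{s,t}(\cdot\mid x)\bigr)\to0.
\]
\end{enumerate}
\end{proposition}

For example, $\omega_j=(j+1)(j+2)$ gives $A=2$ and a terminal error of at most
$\varepsilon M+\sqrt{\mathcal L_\omega}+2\mathcal L_\omega$. By (c), an
unweighted average of the midpoint residual gives no such guarantee over the
model class, whatever distribution is used to sample $(s,t)$.

\subsection{Gamma--Poisson targets}

Gamma--Poisson laws are the building blocks of the simulations in \citet{wei}.
The two bounds already separate on this family.

\begin{proposition}[Unbounded counts]
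\label{prop:gp}
Let $p_0=\delta_0$, and let $p_1$ have $d$ independent Gamma--Poisson coordinates
with mean $\bar m$ and concentration $\alpha$. Take the model \eqref{eq:param}
with exact rates and zero corrections. Then $\eta_{\rm comp}=\infty$ for every
$\tau>0$. However, let $\tau=1$, $\ell=\log(1+\bar m/\alpha)$, $L\ge\ell$, and
$t_k=(\alpha/\bar m)(e^{k\ell/L}-1)$. With dyadic refinement,
\[
\TV(p_1,p_0K^\Pi)\le2\Sigma,\qquad
\Sigma\le\ell\,\min\Bigl\{\frac{2d\bar m}{L},\ 3\sqrt{\frac dL}\Bigr\}.
\]
\end{proposition}

Here \eqref{eq:old} is vacuous. The averaged TV residuals restore the rate $1/L$,
and the KL residuals give a step count that is only polylogarithmic in the mean
count.

\section{Conclusion}

The terminal error of a Count Flow Map is controlled by its rate error and its
consistency residuals on training states. KL residuals add within a time scale,
and their square roots add across scales. This rule is exact to first order in
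the worst case, and it determines which loss weightings yield a guarantee.

The results have limitations. They concern population residuals, and do not show
that optimization or a fixed number of mixture components can make those
residuals small. Theorem~\ref{thm:main} also involves arbitrarily short
intervals, which cannot be ignored in view of Proposition~\ref{prop:weights}.
Appendix~\ref{app:main} gives a version with finitely many scales when the
finest transitions are fitted directly to bridge samples.

\begin{thebibliography}{99}

\bibitem[Aghapour and Bayraktar(2026)]{aghapour}
A.~Aghapour and E.~Bayraktar.
Why diffusion sampling can ignore ambient dimension: Rate-distortion bounds in
KL and TV. arXiv:2605.07969, 2026.

\bibitem[Beiglb\"ock and Zona(2025)]{beiglbock}
M.~Beiglb\"ock and M.~Zona.
Pinsker's inequality for adapted total variation. arXiv:2506.22106, 2025.

\bibitem[Boffi et~al.(2025)]{boffi}
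N.~M. Boffi, M.~S. Albergo, and E.~Vanden-Eijnden.
How to build a consistency model: Learning flow maps via self-distillation.
In \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem[Foster et~al.(2024)]{foster}
D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin.
Online estimation via offline estimation: An information-theoretic framework.
arXiv:2404.10122, 2024.

\bibitem[Hassan et~al.(2026)]{kcmaps}
M.~Hassan, M.~Skreta, D.~Beaini, and K.~Neklyudov.
Kolmogorov-Chapman maps: Trajectory-free learning for simulating molecular
dynamics. arXiv:2611.12880, 2026.

\bibitem[Hayakawa et~al.(2025)]{di4c}
S.~Hayakawa, Y.~Takida, M.~Imaizumi, H.~Wakaki, and Y.~Mitsufuji.
Distillation of discrete diffusion through dimensional correlations.
In \emph{International Conference on Machine Learning}, 2025. arXiv:2410.08709.

\bibitem[Jayram(2009)]{jayram}
T.~S. Jayram.
Hellinger strikes back: A note on the multi-party information complexity of AND.
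In \emph{APPROX--RANDOM}, 2009.

\bibitem[Lindley(1952)]{lindley}
D.~V. Lindley.
The theory of queues with a single server.
\emph{Proceedings of the Cambridge Philosophical Society}, 48:277--289, 1952.

\bibitem[Makur and Singh(2023)]{makur}
A.~Makur and J.~Singh.
Doeblin coefficients and related measures. arXiv:2309.08475, 2023.

\bibitem[Wainwright(2026)]{wainwright}
M.~J. Wainwright.
Denoising growth complexity: Data geometry and certified schedules for diffusion
sampling. arXiv:2607.26285, 2026.

\bibitem[Wei(2026)]{wei}
G.~Wei.
Stochastic flow map for count data. arXiv:2609.23290, 2026.

\bibitem[Wei and Pearson(2026)]{countfm}
G.~Wei and J.~Pearson.
Flow matching for count data.
In \emph{Advances in Neural Information Processing Systems}, 2026.
arXiv:2605.07746.

\end{thebibliography}

\appendix

\section{Additional Theory and Proofs}
\label{app:theory}

\subsection{Common mass of hybrid chains}

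A \emph{chain} is a list $P=(P_1,\dots,P_m)$ of Markov kernels on $\X$, started
from $p_0$. For two chains $P,K$ and $0\le k\le m$, define a probability mass
function on paths $\mathbf x=(x_0,\dots,x_m)$ by
\[
H_k^{P,K}(\mathbf x)=p_0(x_0)\prod_{i\le k}P_i(x_i\mid x_{i-1})
\prod_{i>k}K_i(x_i\mid x_{i-1}).
\]
Thus $H_m^{P,K}$ is the path law of $P$, and $H_0^{P,K}$ is the path law of $K$.
For $\Lambda\ge1$, set
\[
\mu_\Lambda^{P,K}=\min\Bigl\{H_0^{P,K},\ H_m^{P,K},\
\Lambda\min_{0\le k\le m}H_k^{P,K}\Bigr\},\qquad
\D_\Lambda(P,K)=1-\sum_{\mathbf x}\mu_\Lambda^{P,K}(\mathbf x).
\]
Then $\D_\Lambda(P,P)=0$, and $\D_\Lambda$ is nonincreasing in $\Lambda$.

\begin{lemma}[Basic properties]
\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] $\TV(p_0P_1\cdots P_m,\ p_0K_1\cdots K_m)\le\D_\Lambda(P,K)$.
\item[(b)] Composing the same blocks of consecutive kernels in both chains does
not increase $\D_\Lambda$.
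\item[(c)] If $K_i(\cdot\mid x)=K_i'(\cdot\mid x)$ for all $i$ and all
$x\in F\subseteq\X$, then
\[
\D_\Lambda(P,K)\le\D_\Lambda(P,K')+\PP(\text{the chain $P$ visits }\X\setminus F).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The TV distance between the path laws is
$1-\sum_{\mathbf x}\min\{H_0,H_m\}\le\D_\Lambda$. It bounds the distance between
the terminal laws.

(b) Sum out the states inside the blocks. If $k$ is a block endpoint, the
marginal of $H_k$ is the corresponding hybrid of the composed chains, and every
such hybrid arises in this way. Hence the marginal of $\mu_\Lambda^{P,K}$ is at
most each term in the minimum that defines the new $\mu_\Lambda$. Now compare
total masses.

(c) The measures $\mu_\Lambda^{P,K}$ and $\mu_\Lambda^{P,K'}$ agree on paths that
stay in $F$. On the remaining paths, $\mu_\Lambda^{P,K'}$ is at most the path law
of $P$.
\end{proof}

\subsection{Replacing the kernels of a chain}

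Define $u(0)=1$ and
\[
u(r)=\frac{e^{4r}-1}{4r}\quad(r>0),\qquad g(z)=z-1-\log z\ge0,
\]
with $g(0)=\infty$. We use the following inequalities, valid for $r,z\ge0$:
\begin{gather}
1\le u(r)\le\exp\bigl(\min\{4r,\ 2r+2r^2/3\}\bigr),\label{eq:u}\\
g\bigl(1/u(r)\bigr)\le2r^2,\qquad 4r(1-z)_+\le g\bigl(z/u(r)\bigr).\label{eq:g}
\end{gather}
To check them for $r>0$, write $u=u(r)$ and $y=2r$. The identity
$u=\int_0^1e^{4rv}\,dv$ gives $1\le u\le e^{4r}$. Moreover,
\[
\log u=y+\log\frac{\sinh y}{y}\le y+\frac{y^2}{6},\qquad
\frac1u=y\coth y-y\le1-y+\frac{y^2}{3}.
\]
These prove \eqref{eq:u} and $g(1/u)\le y^2/2=2r^2$. Finally, for $z>0$,
\[
-\log(z/u)=4r-\log(e^{4r}z/u)\ge4r+1-e^{4r}z/u.
\]
Therefore $g(z/u)\ge4r-(e^{4r}-1)z/u=4r(1-z)$, which gives the rest of
\eqref{eq:g} because $g\ge0$.

\begin{lemma}[Replacement inequality]
\label{lem:replace}
Let $P,R,K$ be chains of length $m$, and let $p^i=p_0P_1\cdots P_i$. Put
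\[
f_i(x)=\TV\bigl(R_i(\cdot\mid x),K_i(\cdot\mid x)\bigr),\qquad
c_i(x)=\KL\bigl(R_i(\cdot\mid x)\,\|\,K_i(\cdot\mid x)\bigr),
\]
and let $\cS=\sum_i\sup f_i$, $\cT=\sum_i\E_{p^{i-1}}f_i$ and
$\cC=\sum_i\E_{p^{i-1}}c_i$. For every $\Lambda\ge1$:
\begin{enumerate}
\item[(a)] $\D_\Lambda(P,K)\le\D_\Lambda(P,R)+\min\{\cS,\Lambda\cT\}$.
\item[(b)] If $0\le r<\infty$ and $\cC\le2r^2$, then
$\D_{\Lambda u(r)}(P,K)\le\D_\Lambda(P,R)+\Lambda r$.
\end{enumerate}
\end{lemma}

The residuals compare $R$ with $K$, but they are averaged under the third chain
$P$. No relation between $P$ and $R$ is assumed.

\begin{proof}
Let $\E_R$ denote expectation under the path law $H_0^{P,R}$ of $R$, and let
$\mathcal F_k$ be generated by $x_0,\dots,x_k$. We use the convention
$0\cdot\infty=0$. On paths of positive probability under $R$, define
\[
w_i=\frac{K_i(x_i\mid x_{i-1})}{R_i(x_i\mid x_{i-1})},\qquad
W_k=\prod_{i>k}w_i,\qquad
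Z_k=\prod_{i\le k}\frac{P_i(x_i\mid x_{i-1})}{R_i(x_i\mid x_{i-1})}.
\]
On these paths, $H_k^{P,R}=Z_kH_0^{P,R}$ and $H_k^{P,K}=W_kH_k^{P,R}$. On all
other paths, $\mu_\Lambda^{P,R}$ vanishes.

Let $\zeta_k=\min\{1,\Lambda Z_0,\dots,\Lambda Z_k\}$. This process is adapted
and nonincreasing, with $\zeta_0=1$. Since $\zeta_k\le\min\{1,\Lambda Z_k\}$,
every $f:\X\to[0,\infty]$ satisfies
\begin{equation}
\E_R[\zeta_kf(x_k)]\le\min\{\sup f,\ \Lambda\E_{p^k}f\}.
\label{eq:transfer}
\end{equation}
For $u\ge1$, let $V=\min\{W_0,\,1,\,u\min_kW_k\}\in[0,1]$. Comparing the minima
term by term, and using $W_m=1$, gives
\[
\mu_{\Lambda u}^{P,K}\ge V\mu_\Lambda^{P,R},\qquad
\mu_\Lambda^{P,R}\le\zeta_mH_0^{P,R}.
\]
Summing over paths, we obtain
\begin{equation}
\D_{\Lambda u}(P,K)\le\D_\Lambda(P,R)+\E_R[\zeta_m(1-V)].
\label{eq:loss}
\end{equation}

(a) Take $u=1$. Then $V\ge\prod_i\min\{1,w_i\}\ge1-\sum_i(1-w_i)_+$. Also
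$\E_R[(1-w_i)_+\mid\mathcal F_{i-1}]=f_i(x_{i-1})$. Since
$\zeta_m\le\zeta_{i-1}$, the last term of \eqref{eq:loss} is at most
$\sum_i\E_R[\zeta_{i-1}f_i(x_{i-1})]$. Apply \eqref{eq:transfer}.

(b) If $r=0$, then $\cT=0$ and (a) applies. Otherwise take $u=u(r)$ and define
\[
U_0=1,\qquad U_i=\min\{u,\ U_{i-1}w_i\},\qquad G_i=g(U_i/u).
\]
This is a multiplicative form of the recursion of \citet{lindley}. Unrolling it
gives $U_m=\min\{W_0,uW_1,\dots,uW_m\}$, so $V=\min\{1,U_m\}$. Because
$g(\min\{1,z\})\le g(z)$, whenever $U_{i-1}>0$ we have
\[
G_i\le g(U_{i-1}w_i/u)=G_{i-1}+\frac{U_{i-1}}{u}(w_i-1)-\log w_i.
\]
Now $\E_R[w_i\mid\mathcal F_{i-1}]\le1$ and
$\E_R[-\log w_i\mid\mathcal F_{i-1}]=c_i(x_{i-1})$. Hence
\[
\E_R[G_i\mid\mathcal F_{i-1}]\le G_{i-1}+c_i(x_{i-1}).
\]
This also holds when $U_{i-1}=0$ or $c_i(x_{i-1})=\infty$, since the right side
is then infinite. Using $G_i\ge0$, $\zeta_i\le\zeta_{i-1}$ and
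\eqref{eq:transfer},
\[
\E_R[\zeta_iG_i]\le\E_R[\zeta_{i-1}G_{i-1}]+\Lambda\E_{p^{i-1}}c_i.
\]
Iterating this and applying both parts of \eqref{eq:g} yields
\[
4r\,\E_R[\zeta_m(1-V)]\le\E_R[\zeta_mG_m]\le g(1/u)+\Lambda\cC
\le2r^2(1+\Lambda)\le4\Lambda r^2.
\]
Substitution into \eqref{eq:loss} proves (b).
\end{proof}

\subsection{Generator estimation error}

For $I=[s,t]$, let $P_I(y\mid x)=\PP(X_t=y\mid X_s=x)$ be the transition of the
bridge, with $P_I(\cdot\mid x)=\delta_x$ if $p_s(x)=0$. The bridge need not be
Markov. Nevertheless, on any partition the chain $(P_I)$ has the same marginals
and the same laws of consecutive pairs as the bridge. Let $P^n$ and $K^n$ be the
chains $(P_I)$ and $(K_I)$ on $\Pi_n$.

\begin{lemma}[Finest scale]
\label{lem:base}
Assume (A). For every finite $r>\sqrt{\cE/2}$,
\[
\limsup_{n\to\infty}\D_{u(r)}(P^n,K^n)\le r.
\]
\end{lemma}

\begin{proof}
\emph{Facts about the bridge.}
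By dominated convergence, $p_t(x)$ is continuous in $t$. For $0<t<1$, it is
positive exactly when $x$ lies coordinatewise between $X_0$ and $X_1$ with
positive probability. Let $\X_+$ be the set of these states. It supports every
$p_t$.

For $y\sim x$, put $J_v(x,y)=p_v(x)Q_v^\star(x,y)\le M/(1-v)$. Set $J_v(x,y)=0$
for all other $y\ne x$. Then $\int_IJ_v(x,y)\,dv$ is the expected number of
bridge jumps from $x$ to $y$ during $I$. To see this, condition on the endpoints
and consider one unit change in direction $y-x$, with uniform time $T$. The
other changes produce the state $x$ at time $v$ with conditional probability
$\PP(X_v=x,\,T>v\mid X_0,X_1)/(1-v)$. Integrate over $v\in I$, sum over the
changes in that direction, and average over the endpoints.

\emph{Localization.}
Fix $\rho>0$ and $0<\delta<1/2$, and let $F=\{x\in\X_+:\|x\|_1\le2\rho\}$, a
finite set. The expected total $\ell_1$ displacement of $P^n$ is at most $M$. By
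Markov's inequality, $P^n$ visits $\X\setminus F$ with probability at most
\[
\xi_\rho=\PP(\|X_0\|_1>\rho)+M/\rho.
\]
Let $h$ be the mesh of $\Pi_n$. Call a cell \emph{interior} if it lies in
$[\delta,1-\delta]$. The other cells have total length at most $2\delta+2h$. In
the estimates below, $\rho$ and $\delta$ are fixed and $h\to0$.

We define three chains $\widehat P,\widehat K,\overline K$. For $x\notin F$, all
three use the row $P_I(\cdot\mid x)$. For $x\in F$, let
$\overline K_I(\cdot\mid x)=K_I(\cdot\mid x)$. If $x\in F$ and $I$ is not
interior, let $\widehat P_I(\cdot\mid x)=\widehat K_I(\cdot\mid x)=\delta_x$. If
$x\in F$ and $I=[s,t]$ is interior, set
\[
\widehat P_I(y\mid x)=\frac{\int_IJ_v(x,y)\,dv}{p_s(x)},\qquad
\widehat K_I(y\mid x)=\frac{\int_Ip_v(x)Q_v(x,y)\,dv}{p_s(x)}
\qquad(y\ne x),
\]
and put the remaining mass at $x$. The function $p_s(x)$ is bounded away from
zero on $[\delta,1-\delta]\times F$. So these off-diagonal entries are uniformly
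$O(|I|)$, and they define Markov kernels for small $h$. We make three
replacements, always with reference chain $P^n$.

\emph{From $P^n$ to $\widehat P$.}
The TV distance between two rows at $x$ is at most the sum of their absolute
differences over $y\ne x$. Let $N_I$ be the number of bridge jumps in $I$. Both
$p_s(x)P_I(y\mid x)$ and $\int_IJ_v(x,y)\,dv$ equal
$\PP(X_s=x,X_t=y,N_I=1)$ plus a nonnegative remainder. Each remainder, summed
over $x\ne y$, is at most $\E[N_I\mathbf 1_{\{N_I\ge2\}}]$. Given $N$, a change
shares its cell with another change with probability at most $\min\{1,Nh\}$. The
interior cells therefore contribute at most $2\E[N\min\{1,Nh\}]$ to $\cT$. This
tends to zero because $\E N<\infty$. Each other cell contributes at most
$\PP(N_I\ge1)\le M|I|$. Lemma~\ref{lem:replace}(a) gives
\[
\D_1(P^n,\widehat P)\le2\delta M+o(1).
\]

\emph{From $\widehat P$ to $\widehat K$.}
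The rows differ only for $x\in F$ and interior $I$. Their KL divergence is
$\sum_y\phi(\widehat P_I(y\mid x),\widehat K_I(y\mid x))$. Since
$\phi(a,b)\le(a-b)^2/b$, the term $y=x$ is $O(|I|^2)$. For $y\sim x$, the
homogeneity and joint convexity of $\phi$ give
\[
p_s(x)\,\phi\bigl(\widehat P_I(y\mid x),\widehat K_I(y\mid x)\bigr)
\le\int_Ip_v(x)\,\phi\bigl(Q_v^\star(x,y),Q_v(x,y)\bigr)\,dv.
\]
Thus $\cC\le\cE+O(h)\le2r^2$ for small $h$. Lemma~\ref{lem:replace}(b) gives
\[
\D_{u(r)}(P^n,\widehat K)\le r+2\delta M+o(1).
\]

\emph{From $\widehat K$ to $\overline K$.}
On interior cells, uniform continuity gives
$\widehat K_I(y\mid x)=|I|Q_s(x,y)+o(|I|)$, uniformly in $I$, $x\in F$ and
$y\sim x$. By (A), these cells contribute $o(1)$ to $\cT$. Let $C_F$ be a finite
upper bound for $|Q_t(x,x)|$ on $[0,\tau]\times F$. Again by (A), the other cells
contribute at most $2\delta C_F+o(1)$.

Apply Lemma~\ref{lem:replace}(a) to this last replacement, and then
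Lemma~\ref{lem:basic}(c) to pass from $\overline K$ to $K^n$. We obtain
\[
\limsup_{n\to\infty}\D_{u(r)}(P^n,K^n)\le r+2\delta M+2\delta C_Fu(r)+\xi_\rho.
\]
Let $\delta\downarrow0$, and then let $\rho\to\infty$.
\end{proof}

\subsection{Proof of the terminal error bound}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As in \citet{countfm}, the probability that some change occurs after $\tau$ is
at most $\varepsilon M$, so $\TV(p_1,p_\tau)\le\varepsilon M$. It remains to
bound $\TV(p_\tau,p_0K^\Pi)$.

For $j\le n$, compose the kernels of $P^n$ over the cells of $\Pi_j$, and call
the resulting chain $P^{n,j}$. Its marginal at each $s\in\Pi_j$ is $p_s$.
Composing $K^{j+1}$ over the same cells gives the chain $R^j=(R_{j,I})$. For
$j<n$, Lemma~\ref{lem:basic}(b) gives
\begin{equation}
\D_\Lambda(P^{n,j},R^j)\le\D_\Lambda(P^{n,j+1},K^{j+1}).
\label{eq:coarsen}
\end{equation}
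For the triple $(P^{n,j},R^j,K^j)$, the quantities $\cS,\cT,\cC$ of
Lemma~\ref{lem:replace} are exactly $\cS_j,\cT_j,\cC_j$.

We first prove \eqref{eq:main}. It is trivial if $\Sigma\ge1/2$. Otherwise put
$r_j=\min\{\cT_j,\sqrt{\cC_j/2}\}$, and choose $r>\sqrt{\cE/2}$ such that
$\sigma=r+\sum_jr_j\le1/2$. Let $\kappa=7/3$. By \eqref{eq:u},
$u(z)\le e^{\kappa z}$ for $0\le z\le1/2$. For fixed $n$ and $0\le j\le n$, set
\[
\sigma_j=r+\sum_{i=j}^{n-1}r_i,\qquad
d_j=\D_{\exp(\kappa\sigma_j)}(P^{n,j},K^j).
\]
Apply Lemma~\ref{lem:replace} with $\Lambda=e^{\kappa\sigma_{j+1}}$, using part
(a) if $r_j=\cT_j$ and part (b) otherwise. Together with \eqref{eq:coarsen} and
monotonicity in $\Lambda$, this gives
\[
d_j\le d_{j+1}+e^{\kappa\sigma_{j+1}}r_j
\le d_{j+1}+\int_{\sigma_{j+1}}^{\sigma_j}e^{\kappa z}\,dz.
\]
Summing over $j<n$ and using Lemma~\ref{lem:basic}(a),
\[
\TV(p_\tau,p_0K^\Pi)\le d_0\le\D_{u(r)}(P^n,K^n)+\int_r^\sigma e^{\kappa z}\,dz.
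\]
Let $n\to\infty$. Lemma~\ref{lem:base} shows that
\[
\TV(p_\tau,p_0K^\Pi)\le r+\int_r^\sigma e^{\kappa z}\,dz
\le\frac{e^{\kappa\sigma}-1}{\kappa}\le\sigma+2\sigma^2.
\]
The last step holds because $(e^{\kappa\sigma}-1-\kappa\sigma)/(\kappa\sigma^2)$
is increasing in $\sigma$ and equals $\frac{12}{7}(e^{7/6}-\frac{13}{6})<2$ at
$\sigma=1/2$. Letting $r\downarrow\sqrt{\cE/2}$ proves \eqref{eq:main}.

For \eqref{eq:main2}, take any finite $r>r_\star=\sqrt{\cE/2}$. Keep
$\Lambda=e^{4r}\ge u(r)$ fixed and use Lemma~\ref{lem:replace}(a) at every level.
The same argument gives
\[
\TV(p_\tau,p_0K^\Pi)\le r+\sum_j\min\{\cS_j,e^{4r}\cT_j\}
\le r+e^{4(r-r_\star)}\sum_j\min\{\cS_j,e^{4r_\star}\cT_j\}.
\]
Let $r\downarrow r_\star$, noting that $4r_\star=\sqrt{8\cE}$.
\end{proof}

\paragraph{Finitely many scales.}
Suppose that the kernels on one partition $\Pi_n$ are fitted by likelihood to
bridge pairs $(X_s,X_t)$. Their total excess loss is
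\[
\cE_n=\sum_{I=[s,t]}\E_{x\sim p_s}
\KL\bigl(P_I(\cdot\mid x)\,\|\,K_I(\cdot\mid x)\bigr),
\]
where the sum is over the cells of $\Pi_n$. Lemma~\ref{lem:replace}(b) with
$R=P=P^n$ gives $\D_{u(r)}(P^n,K^n)\le r$ for $r\ge\sqrt{\cE_n/2}$. Using this in
place of Lemma~\ref{lem:base} proves Theorem~\ref{thm:main} with $\cE_n$ in place
of $\cE$ and with sums over $j<n$ only. This version does not need (A).

\subsection{Proof of sharpness}
\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $\kl(a,b)$ for the KL divergence from $\operatorname{Bernoulli}(a)$ to
$\operatorname{Bernoulli}(b)$, that is,
$a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. For $0<\gamma\le1/2$, let
$\Gamma^\gamma_{s,t}$ remove each count independently with probability
$\gamma(t-s)/(1-\gamma s)$. The survival probability is
$(1-\gamma t)/(1-\gamma s)$, so each family $\Gamma^\gamma$ is exactly consistent
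under composition. Its per-count death rate is $\gamma/(1-\gamma t)$. The bridge
in the theorem is the process with $\gamma=1/2$, started at $1$.

Started at $1$, the count dies by time $\tau$ with probability $\gamma\tau$.
Given that it does, the time of death is uniform, whatever the value of
$\gamma$. So on any partition, the KL divergence between the path laws for
$\gamma$ and $\gamma'$ is $\kl(\gamma\tau,\gamma'\tau)$. By the chain rule,
\begin{equation}
\sum_{I=[s,t]}(1-\gamma s)\,
\KL\bigl(\Gamma^\gamma_I(\cdot\mid1)\,\|\,\Gamma^{\gamma'}_I(\cdot\mid1)\bigr)
=\kl(\gamma\tau,\gamma'\tau).
\label{eq:chain}
\end{equation}

\emph{The model.}
Take $\gamma_0,\dots,\gamma_n\in(0,1/2]$, and let $h_j=\tau2^{-j}/L$. Let
$\gamma(\Delta)$ interpolate the values $\gamma(h_j)=\gamma_j$ linearly, and let
it be constant for $\Delta\le h_n$ and for $\Delta\ge h_0$. Define
$K_{s,t}=\Gamma^{\gamma(t-s)}_{s,t}$, and write $q\in(0,1/2]$ for its death
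probability. This model has the form \eqref{eq:param}, with $\lambda=c^+=0$ and
\[
\beta(s)=\frac{\gamma_n}{1-\gamma_ns},\qquad
c^-(s,t)=\frac1\Delta\log\frac{-\log(1-q)}{\Delta\beta(s)}.
\]
For $\Delta\le h_n$ we have $q=\Delta\beta(s)$. Hence $c^-$ extends continuously
to $\Delta=0$, with value $\beta(s)/2$.

At level $j<n$, the target is $\Gamma_I^{\gamma_{j+1}}$ and the model is
$\Gamma_I^{\gamma_j}$. State $0$ contributes no residual, and
$p_s(1)=1-s/2\le1-\gamma_{j+1}s$. Thus \eqref{eq:chain} gives
\begin{equation}
\cC_j\le\kl(\gamma_{j+1}\tau,\gamma_j\tau)\quad(j<n),\qquad
\cC_j=0\quad(j\ge n).
\label{eq:sharpC}
\end{equation}
The integrand in \eqref{eq:rate} equals $\frac{d}{dt}\kl(t/2,\gamma_nt)$, and the
sampler outputs $0$ with probability $\gamma_0\tau$. Hence
\begin{equation}
\cE=\kl(\tau/2,\gamma_n\tau),\qquad
\TV(p_1,p_0K^\Pi)=\tfrac12-\gamma_0\tau.
\label{eq:sharpE}
\end{equation}

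(a) Put $c=\sqrt{1-4B^2}$, and choose
\[
\gamma_n\tau=\tau/2-cb_\star,\qquad\gamma_j\tau=\gamma_{j+1}\tau-cb_j\quad(j<n).
\]
These numbers and $\tau/2$ all lie in $[1/2-B,1/2]$, where $z(1-z)\ge c^2/4$.
Since $\partial_a^2\kl(a,b)=1/(a(1-a))$, Taylor's theorem gives
$\kl(a,b)\le2(a-b)^2/c^2$ on this interval. The residual bounds now follow from
\eqref{eq:sharpC} and \eqref{eq:sharpE}. The terminal error is
$\varepsilon/2+c(b_\star+\sum_jb_j)\ge cB$.

(b) Take $\tau=L=1$, $n=2$, $\gamma_2=1/2-\delta$ and
$\gamma_0=\gamma_1=1/2-2\delta$, for small $\delta>0$. The terminal error is
$2\delta$, we have $\cE=2\delta^2+O(\delta^4)$, and $\cC_j=0$ for $j\ne1$. The
sum $\cC_1$ differs from \eqref{eq:chain} only in the weight of the cell
$[1/2,1]$, which is smaller by $\delta/2$. Therefore
\[
\cC_1=\kl(\gamma_2,\gamma_1)-\frac\delta2
\kl\Bigl(\frac{\gamma_2}{2-\gamma_2},\frac{\gamma_1}{2-\gamma_1}\Bigr)
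=2\delta^2-\frac89\delta^3+O(\delta^4).
\]
Here we used that $\gamma/(2-\gamma)$ has value $1/3$ and derivative $8/9$ at
$\gamma=1/2$. It follows that $0<\Sigma\le2\delta-\frac29\delta^2+O(\delta^3)$.
Since $\frac29>\frac15$, we get $\Sigma+\Sigma^2/20\le2\delta$ for all small
$\delta$.
\end{proof}

\subsection{Proofs for the applications}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
By Cauchy--Schwarz, $\Sigma^2\le A\mathcal L_\omega/2$. With \eqref{eq:main},
this gives the bound in (a).

For the lower bounds, let $A_n=1+\sum_{j<n}\omega_j^{-1}$. Apply
Theorem~\ref{thm:sharp}(a) with $\varepsilon=0$, $b_\star=B/A_n$ and
$b_j=B/(A_n\omega_j)$. The resulting model has $\mathcal L_\omega\le2B^2/A_n$ and
error at least $B\sqrt{1-4B^2}$. If $A<\infty$, letting $B\downarrow0$ and
$n\to\infty$ shows that the coefficient in (a) is optimal. If $A=\infty$, take
$B=1/4$ and let $n\to\infty$. Since $\sqrt3/8>1/5$, this proves (b).

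For (c), use the construction of Appendix~\ref{app:sharp} with $b_{n-1}=1/4$ and
with $\varepsilon$ and all other budgets equal to zero. Then $\cE=0$, the error
exceeds $1/5$, and $\gamma(\Delta)\in[1/4,1/2]$ is constant for
$\Delta\ge h_{n-1}$. So the midpoint residual vanishes for $\Delta\ge2h_{n-1}$.
On shorter intervals, both death probabilities lie in
$[\Delta/4,\min\{\Delta,1/2\}]$. The inequality $\kl(a,b)\le(a-b)^2/(b(1-b))$
then bounds the residual by $8\Delta\le16h_{n-1}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gp}]
Put $\nu=\alpha/\bar m$. Each bridge coordinate is a Poisson process whose rate
is Gamma distributed with shape $\alpha$ and rate parameter $\nu$. Hence the
exact death rates vanish, and the exact birth rates are
\[
\lambda_i(x,s)=\frac{\alpha+x_i}{\nu+s},\qquad
\E_{x\sim p_s}\lambda_i(x,s)=\bar m.
\]
Fix a coordinate, a state and an interval $[s,s+h]$ with midpoint $v$, and write
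$\lambda=\lambda_i(x,s)$. The composed kernel first adds
$Y\sim\operatorname{Poisson}(h\lambda/2)$. It then adds a
$\operatorname{Poisson}(h\lambda'/2)$ variable, where
\[
\lambda'=\lambda+\frac{Y-h\lambda/2}{\nu+v}.
\]
The direct kernel has the same description with $\lambda$ in place of $\lambda'$.

The coordinate is unchanged with probability $e^{-h\lambda}$ under the direct
kernel, and with probability $\exp\{-h\lambda+h^2\lambda/(4(\nu+v))\}$ under the
composed kernel. Dividing the difference by $h^2$ and letting $h\downarrow0$
gives $\eta_{\rm comp}\ge\lambda_i(x,s)/(4(\nu+s))$. The right side is unbounded
in $x$, so $\eta_{\rm comp}=\infty$.

Poisson laws with means $a$ and $b$ have KL divergence $\phi(a,b)\le(a-b)^2/b$
and TV distance at most $|a-b|$. Condition on $Y$ and use convexity. The KL and
TV residuals of one coordinate are then at most, respectively,
\[
\frac h2\cdot\frac{\E(\lambda'-\lambda)^2}{\lambda}=\frac{h^2}{4(\nu+v)^2}
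\qquad\text{and}\qquad
\frac h2\,\E|\lambda'-\lambda|\le\frac{h^2\lambda}{2(\nu+v)}.
\]
Both kernels are products over coordinates, so these bounds add. There are
$L2^j$ cells at level $j$, their lengths sum to one, and each satisfies
\[
\frac{h}{\nu+v}\le2^{-j}(e^{\ell/L}-1)\le2^{1-j}\frac{\ell}{L}.
\]
Consequently $\cC_j\le d\ell^22^{-j}/L$ and $\cT_j\le d\bar m\ell2^{-j}/L$. Since
$\cE=0$ and $\sum_{j\ge0}2^{-(j+1)/2}=1+\sqrt2<3$, the bound on $\Sigma$ follows.
Finally, \eqref{eq:main} bounds the terminal error by
$\min\{1,\Sigma+2\Sigma^2\}\le2\Sigma$.
\end{proof}

\end{document}
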